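\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\TP}{\mathbb R^d/\mathbb R\mathbf 1}
\newcommand{\U}{\mathcal U_N}
\newcommand{\G}{\mathcal G}
\newcommand{\dtr}{d_{\rm tr}}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\tconv}{tconv}

\title{Dimension-Free Margin Theory for Tropical Support Vector Machines\\ and its Applications to Phylogenomics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
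Gene trees have many more coordinates than degrees of freedom, and tropical support vector machines (SVMs) were proposed to classify such data. Their known distribution-free guarantees nevertheless grow with the number of coordinates. We identify the quantity that governs learning with a tropical margin. The \emph{margin rank} $r_\gamma(X)$ of a set $X$ is the largest number of sectors of a single tropical hyperplane that contain a point of $X$ at distance at least $\gamma$ from the hyperplane. We prove that the fat-shattering dimension of tropical classifiers on $X$ at scale $\gamma$ lies between $r_\gamma(X)$ and $C\,r_{c\gamma}(X)$, where $c$ and $C$ are absolute constants. Neither the dimension nor the diameter of the data enters. This determines the sample complexity up to constant factors in the sample size and in the margin, and gives dimension-free error bounds for hard margin and soft margin tropical SVMs. On the space of equidistant trees with $N$ leaves, we show that a tropical hyperplane acts through a maximum spanning tree and that the VC dimension is exactly $2N-3$, while that of classical SVMs is at least $\binom N2$. We close with open problems.
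\end{abstract}

\section{Introduction}

A phylogenomic study produces one tree for each locus, and a recurring task is to decide from which of two populations of trees a new tree was drawn. A tree with $N$ leaves is recorded by its $d=\binom N2$ pairwise distances. The number of loci is limited, so it matters whether the sample size that a classifier needs grows with $d$.

For a classical SVM the answer comes from the margin. If the data lie in a Euclidean ball of radius $\rho$ and are separated with margin $\gamma$, then the sample size needed is governed by $(\rho/\gamma)^2$ in every dimension (see \cite{STBWA}). This is the main statistical reason for maximizing the margin.

Tropical SVMs were introduced by G\"artner and Jaggi \cite{GJ} and developed for phylogenetic trees by Tang, Wang and Yoshida \cite{TWY}. They also maximize a margin, but to our knowledge no corresponding theory is available for them. Yoshida, Takamori, Matsumoto and Miura \cite{YTMM} derived error bounds from the fact that tropical hyperplanes in $\TP$ have VC dimension $d$. They observed that these bounds depend on the dimension, although tropical SVMs resist the curse of dimensionality in their Gaussian models and experiments. Tang, Wang and Yoshida asked how a tropical hyperplane separates tree space, in the hope of explaining their own experiments, and how to formulate the SVM within that space \cite[Problems 7.2 and 7.3]{TWY}; see also \cite[Problems 36 and 37]{Y}.

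The classical bound has no literal tropical counterpart, since data of radius $\gamma$ can require order $d$ samples at margin $\gamma$ (Example \ref{ex:basis}). We show that the right substitute for $(\rho/\gamma)^2$ is the margin rank $r_\gamma(X)$, which counts the sectors of \emph{one} hyperplane that the data can enter to depth $\gamma$. Our main result (Theorem \ref{thm:main}) is that, for every $d$, every $X\subseteq\TP$ and every $\gamma>0$,
\[
r_\gamma(X)\ \le\ \fat_\gamma(X)\ \le\ C\,r_{c\gamma}(X),
\]
where $\fat_\gamma(X)$ is the fat-shattering dimension of tropical classifiers on $X$. The first inequality records that the sectors of a fixed hyperplane can be labelled freely. The second says that moving the hyperplane, however far, adds only a constant factor to this capacity. Upper and lower bounds on the sample complexity follow (Corollaries \ref{cor:svm} and \ref{cor:sample}).

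On tree space we obtain exact answers. At most $N-1$ of the $\binom N2$ open sectors of a tropical hyperplane contain trees, and they are read off from a maximum spanning tree (Proposition \ref{prop:mst}). The VC dimension and all fat-shattering dimensions equal $2N-3$ (Theorem \ref{thm:trees}).

The closest earlier results concern margin zero. As $\gamma\to0$, the margin rank of a finite set becomes its tropical rank, which is one more than the dimension of its tropical convex hull \cite{DSS}. Although they are not phrased in terms of learning, the inequality of Guterman and Shitov \cite{GS} bounds the VC dimension by the square of the tropical rank, and the topological Radon theorem of Volovikov and Karasev \cite[Theorem 5.2]{Kar} yields a linear bound. These statements give nothing beyond $d$ for noisy data, whose tropical rank is full. For a positive margin, a direct use of the entropy theorem of Mendelson and Vershynin \cite{MV} costs a factor logarithmic in the ratio of the diameter of the data to the margin. We remove this factor by combining their theorem with Gromov's waist inequality \cite{Gr} and a random construction that varies with the location in the data space.

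The paper proceeds as follows. Section \ref{sec:basics} fixes tropical notation and Section \ref{sec:phylo} recalls tree space. Section \ref{sec:svm} states the main theorem and its consequences for hard margin and soft margin SVMs. Section \ref{sec:treesvm} treats tree space, and Section \ref{sec:disc} lists open problems. Theorems \ref{thm:main} and \ref{thm:trees} are proved in Appendix \ref{app}.

\section{Tropical Basics}\label{sec:basics}

We use the max-plus convention and work in $\TP$, where $d\ge2$ and $\mathbf 1=(1,\dots,1)$. We write $[d]=\{1,\dots,d\}$ and $\max(x)=\max_e x_e$.

\begin{definition}[Distance and Convex Hull]
The \emph{tropical distance} is $\dtr(x,x')=\max(x-x')+\max(x'-x)$. The \emph{tropical convex hull} $\tconv(X)$ consists of the coordinatewise maxima of finitely many vectors $x+\lambda\mathbf 1$ with $x\in X$ and $\lambda\in\R$.
\end{definition}

\begin{definition}[Hyperplanes and Sectors]
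For $\omega\in\R^d$, the \emph{open sector} $S^e_\omega$ is the set of $x$ for which $e$ is the only index maximizing $\omega_e+x_e$. The \emph{tropical hyperplane} $H_\omega$ is the complement of the union of the $d$ open sectors.
\end{definition}

The distance from $x$ to $H_\omega$ is the gap between the two largest coordinates of $\omega+x$ \cite{GJ}. If $x\in S^e_\omega$, we call this gap the \emph{depth} of $x$ in $S^e_\omega$.

\section{Phylogenetic Trees}\label{sec:phylo}

Let $N\ge3$ and $d=\binom N2$. We index coordinates by the edges $ij$ of the complete graph $K_N$.

\begin{definition}[Tree Space]
The space $\U\subseteq\TP$ consists of all $x$ such that $x_{ij}\le\max\{x_{ik},x_{kj}\}$ for all distinct $i,j,k\in[N]$.
\end{definition}

Up to multiples of $\mathbf 1$, these are the ultrametrics, that is, the vectors of leaf-to-leaf distances of equidistant trees (see \cite[Section 3]{TWY}). By induction, if $x\in\U$, then every path from $i$ to $j$ in $K_N$ has an edge $e$ with $x_e\ge x_{ij}$.

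\begin{example}\label{ex:cut}
Split $[N]$ into two nonempty parts. The \emph{cut vector} has $x_{ij}=1$ if $i$ and $j$ lie in different parts and $x_{ij}=0$ otherwise. A cut contains zero or two edges of each triangle, so all nonnegative multiples of $x$ lie in $\U$.
\end{example}

\section{Tropical SVMs}\label{sec:svm}

A tropical SVM outputs a hyperplane $H_\omega$ and a set $I\subseteq[d]$ of sectors assigned to the positive category. Its score is
\[
g_{\omega,I}(x)=\max_{e\in I}(\omega_e+x_e)-\max_{e\notin I}(\omega_e+x_e),\qquad \emptyset\ne I\ne[d].
\]
If a point with label $y\in\{\pm1\}$ has depth at least $\gamma$ in a sector of its own category, then $y\,g_{\omega,I}(x)\ge\gamma$. It is convenient to work with a larger class.

\begin{definition}[Tropical Classifiers]
Let $\G$ be the set of functions $g(x)=\max(a+x)-\max(b+x)$, where $a,b\in(\R\cup\{-\infty\})^d$ each have a finite entry.
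\end{definition}

The class $\G$ contains all scores $g_{\omega,I}$ and all constants. Each $g\in\G$ is $1$-Lipschitz for $\dtr$. On a finite set of points we may take $a$ and $b$ to be finite.

\begin{definition}[Shattering]\label{def:fat}
Points $x^1,\dots,x^m$ are \emph{$\gamma$-shattered} if there is $t\in\R^m$ such that for every $\sigma\in\{\pm1\}^m$ some $g\in\G$ satisfies $\sigma_i(g(x^i)-t_i)\ge\gamma$ for all $i$. The \emph{fat-shattering dimension} $\fat_\gamma(X)$ is the largest number of $\gamma$-shattered points of $X$. The \emph{VC dimension} on $X$ is the largest size of a subset of $X$ all of whose subsets are cut out by sets $\{g>0\}$ with $g\in\G$.
\end{definition}

\subsection{Margin Rank}

\begin{definition}[Margin Rank]
For nonempty $X\subseteq\TP$ and $\gamma>0$, let $r_\gamma(X)$ be the maximum over $\omega\in\R^d$ of the number of sectors $S^e_\omega$ that contain a point of $X$ of depth at least $\gamma$.
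\end{definition}

Thus $1\le r_\gamma(X)\le d$, and $r_\gamma(X)$ is nonincreasing in $\gamma$.

\begin{remark}
Equivalently, $r_\gamma(X)$ is the largest number of coordinates on which the projection of $\tconv(X)$ contains a tropical ball of radius $\gamma$. Indeed, points of depth $\gamma$ in the sectors indexed by $J$ generate, on $J$, the ball of radius $\gamma$ around $-\omega$. Conversely, such a ball has a point of depth $\gamma$ in each of these sectors. If a tropical combination has depth $\gamma$ in sector $e$, then a generator attaining its coordinate $e$ has at least that depth. Inner radii of tropical polytopes are studied in \cite{AGQS}.
\end{remark}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that for every $d\ge2$, every nonempty $X\subseteq\TP$ and every $\gamma>0$,
\[
r_\gamma(X)\ \le\ \fat_\gamma(X)\ \le\ C\,r_{c\gamma}(X).
\]
\end{theorem}

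\begin{example}\label{ex:basis}
Let $X$ consist of the standard basis vectors multiplied by $\gamma$. They have Euclidean norm $\gamma$ and depth $\gamma$ in the $d$ sectors of $H_0$. So $r_\gamma(X)=d$.
\end{example}

\begin{example}\label{ex:curves}
The classification of curves is proposed in \cite{YTMM}. Let $X$ consist of the functions on $[0,1]$ with $|x'|\le M_1$ and $|x''|\le M_2$, recorded at any $d$ fixed sites. Suppose that $x_1,\dots,x_r$ have depth at least $\gamma$ in the sectors of the sites $e_1<\dots<e_r$, and put $h_i=e_{i+1}-e_i$. Adding two sector inequalities shows that $x_{i+1}-x_i$ increases by at least $2\gamma$ from $e_i$ to $e_{i+1}$. By the mean value theorem,
\[
x_{i+1}'(e_{i+1})-x_i'(e_i)\ \ge\ 2\gamma/h_i-M_2h_i .
\]
Summing, and using $\sum h_i\le1$, gives $2M_1+M_2\ge2\gamma(r-1)^2$. Hence $\fat_\gamma(X)=O\bigl(1+\sqrt{(M_1+M_2)/\gamma}\bigr)$ for every $d$.
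\end{example}

\begin{remark}
Theorem \ref{thm:main} bounds the capacity of \emph{differences} of tropical linear forms by that of the forms themselves (Lemma \ref{lem:rank}). This fails for general unbounded classes. List $\{\pm1\}^m$ as $\sigma^1,\sigma^2,\dots$, and let $A$ consist of the vectors $10j\mathbf 1\pm\sigma^j$. No three of them are pairwise incomparable, so $A$ shatters at most two coordinates at any scale. Yet $A-A$ contains $2\sigma$ for every sign vector $\sigma$.
\end{remark}

\subsection{Hard Margin and Soft Margin}

Let $\mu$ be a distribution on $X\times\{\pm1\}$, and let $(x^j,y_j)$, $j\in[n]$, be independent draws from $\mu$, with $n\ge2$. Write $\operatorname{err}(g)=\mu\{y\,g(x)\le0\}$. Below, $c'$ and $C'$ are absolute constants and $0<\delta<1/2$.

\begin{corollary}\label{cor:svm}
Fix $\gamma>0$ and put $B=\bigl(r_{c'\gamma}(X)\log^2n+\log(1/\delta)\bigr)/n$. With probability at least $1-\delta$, the following hold for all $g\in\G$.
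\begin{itemize}
\item[(i)] If $y_j\,g(x^j)\ge\gamma$ for all $j$, then $\operatorname{err}(g)\le C'B$.
\item[(ii)] In general, $\operatorname{err}(g)\le\frac1n\#\{j:y_j\,g(x^j)<\gamma\}+C'\sqrt B$.
\end{itemize}
\end{corollary}

\begin{proof}
For any class of real functions, (i) and (ii) hold with $r_{c'\gamma}(X)$ replaced by one plus the fat-shattering dimension at scale $\gamma/16$; see \cite{STBWA} for (i) and \cite{Ba} for (ii). Now apply Theorem \ref{thm:main}.
\end{proof}

Part (i) applies to the hard margin SVM of \cite{TWY} whenever its margin is at least $\gamma$. If their soft margin program returns a margin of at least $\gamma$, then the first term in (ii) is at most the fraction of points with a nonzero slack variable.

Call $\mu$ \emph{$\gamma$-separable} if the sectors of some tropical hyperplane can be labelled so that, almost surely, $x$ has depth at least $\gamma$ in a sector labelled $y$. Let $n_\gamma(X,\varepsilon,\delta)$ be the least sample size with which some learning rule has error at most $\varepsilon$, with probability at least $1-\delta$, for every $\gamma$-separable $\mu$ on $X\times\{\pm1\}$.

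\begin{corollary}\label{cor:sample}
For $0<\varepsilon\le1/8$ and $0<\delta\le1/100$,
\[
\frac{r_\gamma(X)-1}{32\,\varepsilon}\ \le\ n_\gamma(X,\varepsilon,\delta)\ \le\ C'\,\frac{r_{c\gamma}(X)+\log(1/\delta)}{\varepsilon}.
\]
\end{corollary}

\begin{proof}
Take $r_\gamma(X)$ points of depth at least $\gamma$ in distinct sectors of one hyperplane. Every distribution on these points, with any fixed labels, is $\gamma$-separable. The first inequality is therefore the lower bound of \cite{EHKV} for a shattered set.

For the second, consider the partial classifiers that equal $\operatorname{sign}g(x)$ where $|g(x)|\ge\gamma$ and are undefined elsewhere, for $g\in\G$. They realize every $\gamma$-separable $\mu$, and their VC dimension $V$ on $X$ is at most $\fat_\gamma(X)$. A class of partial classifiers can be learned in the realizable case from $O((V+\log(1/\delta))/\varepsilon)$ samples \cite{ACSZ}.
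\end{proof}

\section{Tropical SVMs on Tree Space}\label{sec:treesvm}

Regard a normal vector $\omega$ as a weighting of the edges of $K_N$. The next proposition describes how $H_\omega$ divides $\U$. It rests on the classical link between spanning trees and ultrametrics \cite{GR}.

\begin{proposition}\label{prop:mst}
Let $\omega\in\R^d$ and let $T$ be a spanning tree of maximum $\omega$-weight.
\begin{itemize}
\item[(i)] For $x\in\U$ we have $\max(\omega+x)=\max_{e\in T}(\omega_e+x_e)$. If $T$ is unique, then no edge outside $T$ attains the maximum.
\item[(ii)] The sector $S^e_\omega$ meets $\U$ if and only if $e$ lies in every maximum spanning tree.
\item[(iii)] There is $u\in\U$ with $\max(\omega+x)=\max(x-u)$ for all $x\in\U$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $e\notin T$. Every edge $e'$ on the path in $T$ between the ends of $e$ has $\omega_{e'}\ge\omega_e$, strictly if $T$ is unique. One of these edges has $x_{e'}\ge x_e$. This proves (i) and the necessity in (ii). If $e$ lies in every maximum spanning tree, then it is the only heaviest edge across the cut defined by $T\setminus\{e\}$. A large multiple of the cut vector then lies in $S^e_\omega$.

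For (iii), let $u_{ij}$ be the maximum of $-\omega_e$ along the path from $i$ to $j$ in $T$. Then $u\in\U$, we have $-u=\omega$ on $T$, and $T$ is a maximum spanning tree for $-u$. Apply (i) to $\omega$ and to $-u$.
\end{proof}

\begin{remark}
By (iii), on a finite sample of trees every classifier in $\G$ is given by two trees $u$ and $v$. A soft margin SVM can therefore be posed within tree space, with no loss against $\G$: for a penalty $\mathcal C>0$, maximize $z-\mathcal C\sum_j\alpha_j$ subject to
\[
y_j\bigl(\max(x^j-v)-\max(x^j-u)\bigr)\ge z-\alpha_j,\qquad \alpha_j\ge0,\qquad u,v\in\U .
\]
Setting all $\alpha_j=0$ gives a hard margin version. Here the margin concerns only the boundary between the two categories, whereas \cite{TWY} also counts walls between sectors of the same category.
\end{remark}

\begin{theorem}\label{thm:trees}
For $N\ge3$ and every $\gamma>0$,
\[
r_\gamma(\U)=N-1\qquad\text{and}\qquad\fat_\gamma(\U)=2N-3 .
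\]
The VC dimension on $\U$ is also $2N-3$. There are $2N-3$ equidistant trees of a common height for which every labelling is realized by open sectors of a tropical hyperplane.
\end{theorem}

In particular, the constant $C$ in Theorem \ref{thm:main} cannot be smaller than $2$.

\begin{example}
The drop from $\binom N2$ to $2N-3$ is special to max-plus classifiers. For each edge $e$, take the ultrametric with entry $1$ at $e$ and entry $2$ elsewhere. These $d$ trees have the same height and are linearly independent, so classical hyperplanes shatter them. They also lie in the $d$ distinct sectors of the min-plus hyperplane with normal vector $0$, so min-plus classifiers shatter them too.
\end{example}

\begin{example}
Estimated gene trees need not be exactly equidistant. Let $X$ be the set of points within distance $\eta>0$ of $\U$. It contains a ball, so its VC dimension is at least $\binom N2$. However, $\fat_\gamma(X)=2N-3$ for every $\gamma>\eta$, because the functions in $\G$ are $1$-Lipschitz.
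\end{example}

\section{Discussion}\label{sec:disc}

We have shown that a single geometric quantity, the margin rank, controls learning with a tropical margin. On tree space it is linear in the number of leaves, which gives tropical SVMs a smaller worst-case capacity than classical ones. We have not optimized the constants in Theorem \ref{thm:main}, and the proof gives poor values for them.

\begin{problem}
Is there, for each $\varepsilon>0$, a constant $c>0$ such that $\fat_\gamma(X)\le(2+\varepsilon)\,r_{c\gamma}(X)$ for all $X$ and $\gamma$?
\end{problem}

The rule behind the upper bound in Corollary \ref{cor:sample} is not an SVM. For the SVM itself, Corollary \ref{cor:svm} loses a factor $\log^2n$.

\begin{problem}
Does a maximum margin tropical hyperplane, with suitable tie-breaking, attain the upper bound of Corollary \ref{cor:sample}?
\end{problem}

Our bounds concern estimation error. They do not say how well the best tropical classifier fits a given model.

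\begin{problem}
For gene trees drawn from two multispecies coalescent models, how far is the smallest error in $\G$ from the Bayes error?
\end{problem}

\appendix
\section{Technical Details}\label{app}

\subsection{Notation and Tools}

Fix representatives $x^1,\dots,x^m\in\R^d$ and put
\[
F=\bigl\{\bigl(\max(a+x^1),\dots,\max(a+x^m)\bigr):a\in\R^d\bigr\}\subseteq\R^m .
\]
The set $F$ is closed under coordinatewise maxima and under adding multiples of $\mathbf 1$. The values of any $g\in\G$ at the $m$ points form a vector $f-f'$ with $f,f'\in F$.

We write $|\cdot|$ for the Euclidean norm on $\R^m$ and $\|\cdot\|=|\cdot|/\sqrt m$. Unless stated otherwise, distances in $\R^m$ and closed balls $B(p,s)$ refer to $\|\cdot\|$. For $A\subseteq\R^m$, let $v(A,s)$ be the largest size of a set $J\subseteq[m]$ admitting $h\in\R^J$ with the following property: for each $J'\subseteq J$, some $f\in A$ has $f_i\ge h_i+s$ on $J'$ and $f_i\le h_i$ on $J\setminus J'$.

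We use the following published results.
\begin{itemize}
\item[(T1)] \emph{Entropy} \cite[Theorem 1]{MV}. There are absolute constants $c_0,C_0>0$ such that, for $0<s<1$, every $A\subseteq[-1,1]^m$ is covered by at most $(2/s)^{C_0v(A,c_0s)}$ balls of radius $s$.
\item[(T2)] \emph{Gaussian waist inequality} \cite{Gr}, see also \cite{Kl}. Every continuous map $\R^m\to\R^\ell$ with $1\le\ell\le m$ has a fibre $W$ such that, for every $\rho>0$, the Euclidean $\rho$-neighbourhood of $W$ has standard Gaussian measure at least that of the centred Euclidean ball of radius $\rho$ in $\R^\ell$.
\item[(T3)] \emph{Random projections} \cite[Lemma 2.2]{DG}. The orthogonal projection of a uniform unit vector in dimension $m'$ to a fixed subspace of dimension $\ell<m'$ has length at most $\tau$ with probability at most $(3\tau^2m'/\ell)^{\ell/2}$.
\item[(T4)] \emph{Local lemma} \cite{AS}. Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but at most $D$ of the others. If $3p(D+1)\le1$, then with positive probability none of them occurs.
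\end{itemize}

Both theorems begin by replacing $2^m$ separate classifiers with one continuous family.

\begin{lemma}\label{lem:interp}
Suppose that $x^1,\dots,x^m$ are $\gamma$-shattered, with $t$ as in Definition \ref{def:fat}. There are bounded continuous maps $f,f':\R^m\to F$ such that $\Delta(z)=f(z)-f'(z)-t$ satisfies
\[
\Delta_i(z)\ge\gamma\ \text{ if } z_i\ge\tfrac1{20},\qquad \Delta_i(z)\le-\gamma\ \text{ if } z_i\le-\tfrac1{20}.
\]
\end{lemma}

\begin{proof}
For each $\sigma$ choose $f^\sigma,f'^\sigma\in F$ with $\sigma_i(f_i^\sigma-f_i'^\sigma-t_i)\ge\gamma$ for all $i$. Let $\chi(s)=\min\{1,\max\{0,1+20s\}\}$ and $\alpha_\sigma(z)=\prod_i\chi(\sigma_iz_i)$. Define
\[
f(z)=\max_\sigma\bigl(f^\sigma+\log\alpha_\sigma(z)\,\mathbf 1\bigr),\qquad
f'(z)=\max_\sigma\bigl(f'^\sigma+\log\alpha_\sigma(z)\,\mathbf 1\bigr),
\]
with $\log0=-\infty$. Since $\max_\sigma\alpha_\sigma(z)=1$, these maps are bounded and continuous, with values in $F$. If $z_i\ge1/20$, then only terms with $\sigma_i=1$ contribute. Each has $f_i^\sigma\ge f_i'^\sigma+t_i+\gamma$, and this inequality passes to the maxima. The other case is symmetric.
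\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

For the lower bound, take points of depth at least $\gamma$ in distinct sectors of $H_\omega$. With $t=0$, the scores $g_{\omega,I}$ realize all nonconstant sign vectors, and the constants $\pm\gamma$ realize the other two.

For the upper bound, we show that if the margin rank is a small fraction of $m$, then bounded parts of $F$ map continuously to a space of small dimension, with fibres that have few essentially different points (Proposition \ref{prop:map}). By (T2), one fibre would then have to account for too many sign vectors.

\begin{lemma}\label{lem:rank}
Suppose that $r_1(\{x^1,\dots,x^m\})\le k$.
\begin{itemize}
\item[(i)] We have $v(F,1)\le k$.
\item[(ii)] For each $J\subseteq[m]$ of size $k+1$ there is $\lambda^J\in\R^J$ such that every $f\in F$ has distinct indices $i,j\in J$ with $|(\lambda^J_i+f_i)-(\lambda^J_j+f_j)|\le1$.
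\end{itemize}
\end{lemma}

Part (ii) is a form of the duality theorem for tropical regression \cite{AGQS}. We include a proof.

\begin{proof}
Suppose that $\lambda\in\R^J$ and coordinates $e_i\in[d]$, $i\in J$, satisfy
\begin{equation}\label{eq:private}
\lambda_i+x^i_{e_i}\ \ge\ \lambda_j+x^j_{e_i}+1\qquad\text{for all distinct } i,j\in J.
\end{equation}
Then the $e_i$ are distinct. Put $\omega_{e_i}=-\lambda_i-x^i_{e_i}$, and make the other entries of $\omega$ very negative. Each $x^i$ with $i\in J$ has depth at least $1$ in $S^{e_i}_\omega$. Thus \eqref{eq:private} forces $|J|\le k$.

(i) Let $J$ and $h$ be as in the definition of $v(F,1)$. For $i\in J$, take the vector $f\in F$ corresponding to $J'=\{i\}$, and let $e_i$ attain the maximum that defines $f_i$. Then \eqref{eq:private} holds with $\lambda=-h$.

(ii) In the probability simplex on $J$, let $C_i$ be the closed set of $w$ such that
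\[
w_i\exp(x^i_e)\le\max_{j\in J\setminus\{i\}}w_j\exp(x^j_e+1)\qquad\text{for all } e\in[d].
\]
It contains the facet $w_i=0$. The sets $C_i$ cover the simplex, since an uncovered $w$ would be positive and would give \eqref{eq:private} with $\lambda=\log w$. By the covering form of Sperner's lemma, they have a common point $w$. Let $\lambda^J=\log w$, with entries $-\infty$ replaced by very negative numbers. For every $e$, the two largest of the numbers $\lambda^J_i+x^i_e$, $i\in J$, then differ by at most $1$. This property is preserved by adding constants and taking coordinatewise maxima, so it holds for $\lambda^J_i+f_i$ whenever $f\in F$.
\end{proof}

We now fix constants. Put $\beta=10^{-7}$ and define $\theta>0$ by $6(40\theta)^2/\beta=\exp(-4)$. Note that $\theta<1/20$.

\begin{lemma}\label{lem:local}
There are absolute constants $\kappa\in(0,\beta]$ and $s_0\ge10$ with the following property. If $A\subseteq\R^m$ and $v(A,1)\le\kappa m$, then for all $p\in\R^m$ and $s\ge s_0$, the set $A\cap B(p,s)$ is covered by at most $\exp(\beta m/4)$ balls of radius $\theta s$.
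\end{lemma}

\begin{proof}
Translate and rescale so that the ball is $B(0,1)$ and $v(A,1/s)\le\kappa m$. Fix $M\ge1$. Write each $f\in A\cap B(0,1)$ as $\bar f+\hat f$, where $\bar f$ is obtained by truncating the entries to $[-M,M]$.

The vector $\hat f$ has norm at most $1$ and at most $m/M^2$ nonzero entries. Choosing the support and applying the volume bound, we cover all such vectors by at most $(3M^2(1+4/\theta))^{m/M^2}$ balls of radius $\theta/2$. We choose the absolute constant $M$ so that this is at most $\exp(\beta m/8)$.

Truncation does not increase $v$. By (T1), the vectors $\bar f$ are covered by at most $(4M/\theta)^{C_0v(A,c_0\theta/2)}$ balls of radius $\theta/2$. Take $s_0=\max\{10,2/(c_0\theta)\}$, so that $v(A,c_0\theta/2)\le\kappa m$. For a small enough absolute $\kappa$, this count is also at most $\exp(\beta m/8)$. Adding centres from the two covers proves the lemma.
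\end{proof}

In Lemmas \ref{lem:grids} and \ref{lem:subspace} and Proposition \ref{prop:map} we use the notation
\[
k=\lfloor\kappa m\rfloor,\qquad q=\lfloor\beta m\rfloor,\qquad L=2k+q\le3\beta m,\qquad R=m^5,
\]
and we assume that $r_1(\{x^1,\dots,x^m\})\le k$ and that $m$ exceeds a sufficiently large absolute constant.

The \emph{grid} with shift $\zeta\in[0,R)^m$ has as its \emph{walls} the hyperplanes $f_i\in\zeta_i+R\mathbb Z$. Its \emph{cells} are the open cubes of side $R$ into which the walls divide $\R^m$. Using several shifted grids to build a map with few coordinates goes back to Kolmogorov and Ostrand \cite{Os}.

\begin{lemma}\label{lem:grids}
There are $L$ grids such that every $f\in F$ lies in a cell of at least $q$ of them.
\end{lemma}

\begin{proof}
Choose the shifts $\zeta^1,\dots,\zeta^L$ independently and uniformly. Almost surely, no two grids share a wall. Suppose that some $f\in F$ lies on walls of $2k$ different grids. Then there are a set $I_0\subseteq[m]$ of size $2k$ and a map $\ell:I_0\to[L]$ with $f_i\equiv\zeta_i^{\ell(i)}\pmod R$ for $i\in I_0$.

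For $a=1,\dots,k$, let $J_a$ consist of the $k+1$ smallest elements of $I_{a-1}$. Let $i_a,j_a\in J_a$ be the indices given by Lemma \ref{lem:rank}(ii) for $f$, and put $I_a=I_{a-1}\setminus\{i_a\}$. Then
\begin{equation}\label{eq:coincide}
\zeta_{i_a}^{\ell(i_a)}-\zeta_{j_a}^{\ell(j_a)}+\lambda^{J_a}_{i_a}-\lambda^{J_a}_{j_a}\in[-1,1]+R\mathbb Z\qquad(a=1,\dots,k).
\end{equation}
These conditions do not involve $f$. There are at most $2^mm^{2k}m^{2k}$ choices of $I_0$, $\ell$ and the pairs $(i_a,j_a)$, and they determine the sets $J_a$.

Fix one choice. The index $i_a$ does not occur in any later condition. Exposing the conditions in reverse order shows that \eqref{eq:coincide} has probability $(2/R)^k$. The total probability is at most $2^m(2/m)^k<1$. So for some choice of shifts, every $f\in F$ lies on walls of fewer than $2k$ grids.
\end{proof}

The next lemma says that translates of a random subspace meet $F$ in small sets. The same subspace serves at all scales, which is what saves a logarithm. Passing to independent tuples is the device used for list decoding random linear codes \cite{ZP}.

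\begin{lemma}\label{lem:subspace}
Let $Q$ be a cube of side $R$ parallel to the axes, and let $E\subseteq\R^m$ be a uniformly random linear subspace of codimension $q$. Outside an event of probability at most $\exp(-\beta m^{3/2}/4)$, every set $F\cap Q\cap(p+E)$ with $p\in\R^m$ is covered by at most $\exp(\sqrt m\log^2m)$ balls of radius $s_0$.
\end{lemma}

\begin{proof}
Put $b=\lceil\sqrt m\rceil$. Choose a set $Z$ of at most $(R+1)^m$ points in the closure of $Q$ such that each point of $Q$ is within distance $1$ of $Z$. Consider the scales $s=2^js_0$ for $1\le j\le j_1$, where $j_1=O(\log m)$ is least with $2^{j_1}s_0\ge R$. For each $z\in Z$ and each scale $s$, Lemmas \ref{lem:rank}(i) and \ref{lem:local} give a set $\mathcal N(z,s)$ of at most $\exp(\beta m/4)$ centres of balls of radius $\theta s$ covering $F\cap B(z,s)$. These sets are fixed before $E$ is drawn.

Call a tuple $(p_0,\dots,p_b)$ from $\mathcal N(z,s)$ \emph{spread} if each $p_j$ with $j\ge1$ is at distance more than $s/20$ from the affine hull of its predecessors. Call it \emph{captured} if every $p_j-p_0$ is within $2\theta s$ of $E$.

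\emph{Step 1. A fixed spread tuple is captured with probability at most $\exp(-\beta mb)$.}
We may fix $E$ and apply a uniformly random orthogonal map to the vectors $p_j-p_0$. Let $u_1,\dots,u_b$ be their Gram--Schmidt frame, and let $U_j$ be the span of $u_1,\dots,u_{j-1}$. Then $p_j-p_0\in a_ju_j+U_j$ with $a_j>s/20$. Given $u_1,\dots,u_{j-1}$, the vector $u_j$ is uniform on the unit sphere of $U_j^\perp$.

The space $E^\perp\cap U_j^\perp$ has dimension at least $q-b$. Choose in it a subspace $T_j$ of dimension $\ell=\lceil\beta m/2\rceil$. If $p_j-p_0$ is within $2\theta s$ of $E$, then its projection to $T_j$ has norm at most $2\theta s$, so the projection of $u_j$ has norm at most $40\theta$. By (T3), the conditional probability of this is at most
\[
\bigl(6(40\theta)^2/\beta\bigr)^{\ell/2}=\exp(-2\ell)\le\exp(-\beta m).
\]
Multiplying over $j$ proves Step 1.

It follows that the probability that some spread tuple, for some $z$ and $s$, is captured is at most
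\[
j_1(R+1)^m\exp\bigl(\beta m(b+1)/4-\beta mb\bigr)\le\exp(-\beta m^{3/2}/4).
\]
This is the exceptional event. From now on assume that it does not occur.

\emph{Step 2. Each set $S=F\cap Q\cap(p+E)\cap B(z,s)$ is covered by at most $11^b$ balls of radius $s/2$ centred in $Z$.}
Any tuple of points of $\mathcal N(z,s)$ that are within $\theta s$ of $S$ is captured, and so it is not spread. A greedy choice therefore gives an affine subspace $V$ of dimension less than $b$ that passes within $s/20$ of all these points. Hence $S$ lies within $s/10$ of $V$.

Take a maximal $(2s/5)$-separated subset of $S$. Its orthogonal projection to $V$ is $(s/5)$-separated and lies in a ball of radius $s$ in $V$. So it has at most $11^b$ points. Move each of them to a point of $Z$ within distance $1$. Since $2s/5+1\le s/2$, this proves Step 2.

Finally, $Q$ lies in one ball of radius $2^{j_1}s_0$ centred in $Z$. Applying Step 2 at each of the $j_1$ scales covers $F\cap Q\cap(p+E)$ by at most $11^{bj_1}\le\exp(\sqrt m\log^2m)$ balls of radius $s_0$.
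\end{proof}

One subspace need not work in all cells, since their number is not bounded in terms of $m$. We therefore let the subspace vary with the location.

\begin{proposition}\label{prop:map}
For every bounded $K\subseteq F$ there is a continuous map $\Psi:K\to\R^{3L}$ each of whose fibres is covered by at most $\exp(\sqrt m\log^2m)$ balls of radius $s_0$.
\end{proposition}

\begin{proof}
Take the grids of Lemma \ref{lem:grids}, and consider only the finitely many cells that meet $K$. Give each cell $Q$ its own number $\nu_Q\in\R$ and an independent standard Gaussian vector $\xi_Q\in\R^m$.

Call a set of $q$ cells from distinct grids a \emph{frame} if they have a common point. For a frame $\mathcal F$, the subspace
\[
E_{\mathcal F}=\{f\in\R^m:\langle\xi_Q,f\rangle=0\text{ for all }Q\in\mathcal F\}
\]
is uniformly random of codimension $q$. Associate with $\mathcal F$ the exceptional event of Lemma \ref{lem:subspace} for $E_{\mathcal F}$ and one fixed cell of $\mathcal F$.

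The walls of the other grids cut a given cell into at most $L^m$ open boxes. If a frame contains this cell, then the intersection of its cells contains one of these boxes, and the frame is determined by that box and its set of grids. So each cell lies in at most $2^LL^m$ frames. Each event is thus mutually independent of all but at most $L2^LL^m=\exp(O(m\log m))$ others. Its probability is at most $\exp(-\beta m^{3/2}/4)$. By (T4), we can fix the vectors $\xi_Q$ so that none of the events occurs.

For $\ell\in[L]$ and $f\in K$, define
\[
\Psi_\ell(f)=\operatorname{dist}(f,\partial Q)\cdot\bigl(1,\ \nu_Q,\ \langle\xi_Q,f\rangle\bigr)
\]
if $f$ lies in the cell $Q$ of grid $\ell$, and $\Psi_\ell(f)=0$ if $f$ lies on a wall of that grid. The map $\Psi=(\Psi_1,\dots,\Psi_L)$ is continuous.

Let $f\in K$. By Lemma \ref{lem:grids}, it lies in all cells of some frame $\mathcal F$. If $\Psi(\tilde f)=\Psi(f)$, then the first two entries of each block show that $\tilde f$ lies in the same cells. The third entries show that $\tilde f\in f+E_{\mathcal F}$. Lemma \ref{lem:subspace} now gives the cover.
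\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Put $c=1/(20s_0)$, and let $C\ge1/\kappa$ be a large absolute constant. Suppose that $x^1,\dots,x^m\in X$ are $\gamma$-shattered and $m>C\,r_{c\gamma}(X)$. Rescale so that $c\gamma=1$, that is, $\gamma=20s_0$. Then $m>C$ and $r_1(\{x^1,\dots,x^m\})\le\lfloor\kappa m\rfloor$, so Proposition \ref{prop:map} applies.

Take $f$, $f'$ and $\Delta$ from Lemma \ref{lem:interp}, and take $\Psi$ for the union $K$ of the images of $f$ and $f'$. Apply (T2) to the continuous map
\[
\R^m\to\R^{6L},\qquad z\mapsto\bigl(\Psi(f(z)),\Psi(f'(z))\bigr),
\]
with $\rho^2=12L\le36\beta m$. By Markov's inequality, the ball of radius $\rho$ in $\R^{6L}$ has Gaussian measure at least $1/2$. So there is a fibre $W$ such that a standard Gaussian vector $w\in\R^m$ is within Euclidean distance $\rho$ of $W$ with probability at least $1/2$.

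The sets $f(W)$ and $f'(W)$ each lie in one fibre of $\Psi$. Hence $\Delta(W)$ is covered by balls of radius $2s_0$ centred in a set $Y$ with $|Y|\le\exp(2\sqrt m\log^2m)$.

Suppose that $|w-z|\le\rho$ with $z\in W$, and choose $y\in Y$ with $\|\Delta(z)-y\|\le2s_0$. We discard three sets of indices:
\begin{itemize}
\item[(a)] those with $|w_i|<1/10$;
\item[(b)] those with $|w_i-z_i|>1/20$, which number at most $400\rho^2\le m/100$;
\item[(c)] those with $|\Delta_i(z)-y_i|\ge\gamma$, which number at most $m(2s_0/\gamma)^2=m/100$.
\end{itemize}
For each remaining index, $z_i$ has the sign of $w_i$ and $|z_i|\ge1/20$. By Lemma \ref{lem:interp}, $\Delta_i(z)$ has the same sign and $|\Delta_i(z)|\ge\gamma$. So $y_i$ has that sign too.

Consequently, either more than $m/10$ indices satisfy (a), or the signs of $w$ agree with those of some $y\in Y$ in all but at most $0.12\,m$ places. Each index satisfies (a) independently with probability less than $0.08$, and the signs of $w$ are independent and uniform. Hoeffding's inequality gives
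\[
\frac12\ \le\ \exp\bigl(-2(0.02)^2m\bigr)+\exp\bigl(2\sqrt m\log^2m-m/4\bigr).
\]
This is false when $m>C$ and $C$ is large enough.
\end{proof}

\subsection{Proof of Theorem \ref{thm:trees}}

\begin{proof}
\emph{The margin rank.} Proposition \ref{prop:mst}(ii) gives $r_\gamma(\U)\le N-1$. For equality, let $\omega$ be $\gamma$ on the edges $1j$ and $0$ elsewhere. For $j\ge2$, take $\gamma$ times the vector of the cut that isolates $j$. It has depth $\gamma$ in the sector $S_\omega^{1j}$.

\emph{The upper bound.} Suppose that $x^1,\dots,x^m\in\U$ are $\gamma$-shattered. By Lemma \ref{lem:interp} and the Poincar\'e--Miranda theorem, the image of $\Delta$ contains $[-\gamma,\gamma]^m$. So $F-F$ has an interior point.

By Proposition \ref{prop:mst}(i), every vector in $F-F$ has the form
\[
\Bigl(\max_{e\in T}(a_e+x^i_e)-\max_{e\in T'}(b_e+x^i_e)\Bigr)_{i\in[m]}
\]
for spanning trees $T$ and $T'$. There are $2N-2$ parameters, and adding a common constant to all of them changes nothing. Hence $F-F$ is a finite union of piecewise linear images of $\R^{2N-3}$, and $m\le2N-3$.

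A finite set shattered by the sets $\{g>0\}$ is $\gamma$-shattered for some $\gamma>0$, as one sees by subtracting a small constant from each $g$. So the VC dimension is also at most $2N-3$. This last bound can alternatively be deduced from \cite[Theorem 5.2]{Kar}.

\emph{The lower bound.} Let $\tau$ be an unrooted binary tree with leaf set $[N]$. It has $2N-3$ edges. For an edge $s$ of $\tau$, let $x^s$ be the cut vector of the split that $s$ induces (Example \ref{ex:cut}). Thus $x^s_{ij}=1$ exactly when the path from $i$ to $j$ in $\tau$ uses $s$. The vectors $\mathbf 1+x^s$ represent equidistant trees of a common height.

We claim that if the edges in a nonempty set $S$ are given signs, then some path between two leaves meets $S$ in a nonempty set of edges of one sign. Suppose not, and root $\tau$ at a leaf. An \emph{$s$-path} starts with the edge $s$ and descends to a leaf. We show by induction that some $s$-path does not carry both signs, and that some $s$-path carries exactly one sign if $S$ has an edge at or below $s$.

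This is clear if $S$ has no edge strictly below $s$. Otherwise, one of the two child edges of $s$ starts a path with exactly one sign, and the other starts a path without both signs. Their union joins two leaves, so it must carry both signs. The two paths therefore carry one sign each, and these are opposite. One of them can be extended by $s$ while keeping a single sign. This completes the induction. At the root edge we obtain a path between two leaves with exactly one sign, a contradiction. The claim follows.

Now label all edges of $\tau$ by signs. Starting from the full edge set, apply the claim repeatedly and each time delete the edges met by the path. This gives distinct pairs of leaves $e_1,\dots,e_h$ and a partition of the edges of $\tau$ into classes $S_1,\dots,S_h$, each of one sign, such that
\[
x^s_{e_j}=1\quad\text{and}\quad x^s_{e_i}=0\ \text{ for } i<j\qquad(s\in S_j).
\]
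Put $\omega_{e_j}=-j/(h+1)$, and set the other entries of $\omega$ equal to $-2$. For $s\in S_j$, the point $x^s$ has depth at least $1/(h+1)\ge1/(2N-2)$ in $S_\omega^{e_j}$. Give this sector the sign of $S_j$.

Every labelling of the $2N-3$ points is thus realized by open sectors. After multiplication by $(2N-2)\gamma$, the points are $\gamma$-shattered with $t=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACSZ} I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. \emph{Proc. 64th IEEE FOCS}, 2023.

\bibitem{AGQS} M. Akian, S. Gaubert, Y. Qi and O. Saadi. Tropical linear regression and mean payoff games: or, how to measure the distance to equilibria. \emph{SIAM J. Discrete Math.} 37 (2023). arXiv:2106.01930.

\bibitem{AS} N. Alon and J. H. Spencer. \emph{The Probabilistic Method}, 4th ed., Chapter 5. Wiley, 2016.

\bibitem{Ba} P. L. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. \emph{IEEE Trans. Inform. Theory} 44 (1998), 525--536.

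\bibitem{DG} S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms} 22 (2003), 60--65.

\bibitem{DSS} M. Develin, F. Santos and B. Sturmfels. On the rank of a tropical matrix. In \emph{Combinatorial and Computational Geometry}, MSRI Publ. 52 (2005), 213--242.

\bibitem{EHKV} A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. \emph{Inform. and Comput.} 82 (1989), 247--261.

\bibitem{GJ} B. G\"artner and M. Jaggi. Tropical support vector machines. Technical Report ACS-TR-362502-01, 2008.

\bibitem{GR} J. C. Gower and G. J. S. Ross. Minimum spanning trees and single linkage cluster analysis. \emph{Appl. Statist.} 18 (1969), 54--64.

\bibitem{Gr} M. Gromov. Isoperimetry of waists and concentration of maps. \emph{Geom. Funct. Anal.} 13 (2003), 178--215.

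\bibitem{GS} A. Guterman and Ya. Shitov. Tropical patterns of matrices and the Gondran--Minoux rank function. \emph{Linear Algebra Appl.} 437 (2012), 1793--1811.

\bibitem{Kar} R. N. Karasev. A topological central point theorem. \emph{Topology Appl.} 159 (2012). arXiv:1011.1802.

\bibitem{Kl} B. Klartag. Convex geometry and waist inequalities. \emph{Geom. Funct. Anal.} 27 (2017), 130--164.

\bibitem{MV} S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. \emph{Invent. Math.} 152 (2003), 37--55.

\bibitem{Os} P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. \emph{Bull. Amer. Math. Soc.} 71 (1965), 619--622.

\bibitem{STBWA} J. Shawe-Taylor, P. L. Bartlett, R. C. Williamson and M. Anthony. Structural risk minimization over data-dependent hierarchies. \emph{IEEE Trans. Inform. Theory} 44 (1998), 1926--1940.

\bibitem{TWY} X. Tang, H. Wang and R. Yoshida. Tropical support vector machine and its applications to phylogenomics. arXiv:2003.00677, 2020.

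\bibitem{Y} R. Yoshida. Tropical data science. arXiv:2005.06586, 2020.

\bibitem{YTMM} R. Yoshida, M. Takamori, H. Matsumoto and K. Miura. Tropical support vector machines: evaluations and extension to function spaces. \emph{Neural Networks} 157 (2023), 77--89. arXiv:2101.11531.

\bibitem{ZP} V. V. Zyablov and M. S. Pinsker. List concatenated decoding. \emph{Problems Inform. Transmission} 17 (1981), 236--240.

\end{thebibliography}

\end{document}
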